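# Near-Optimal Kronecker Eigenbases of the Fisher Information Matrix Take Θ(log n) Factor Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix optimizers such as SOAP and DyKAF rotate the gradient by a Kronecker product of orthogonal matrices and then treat the Fisher matrix as diagonal. The rotation comes from one pair of Kronecker factors, and DyKAF seeks a better rotation by fitting this pair more accurately. We study how far such improvements can go in the worst case.

A *factor* is a weighted Gram matrix of the gradients. For an $n\times n$ layer, we prove that any method that sees the Fisher matrix only through $k$ adaptively chosen factors per side has, on some input, an off-diagonal error $\Omega(n^{1/(5k)})$ times that of the best Kronecker rotation. Conversely, if computation is unrestricted, $k$ Gaussian factors per side give ratio $O(n^{2/k})$ with probability $3/4$. Hence $\Theta(\log n)$ factors are necessary and sufficient for any large enough constant ratio. A polynomial gap also holds for rules that are given the exact nearest Kronecker product.

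## 1 Introduction

Gradient preconditioning is a standard way to speed up the training of neural networks. A natural preconditioner for a layer is its empirical Fisher matrix, which is too large to store. K-FAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) use a Kronecker product instead. EKFAC (George et al., 2018) and SOAP (Vyas et al., 2024) retain only the eigenvectors of the two factors and fit a free diagonal in that basis. Their approximation error is the part of the Fisher matrix that the rotation leaves off the diagonal.

DyKAF (Yudin et al., 2025) aims to reduce this error by tracking the nearest Kronecker product. Proposition 5 of that paper supports the idea. It states that if $F=A\otimes B+E$ and $\|E\|\le\|\mathrm{off}(F)\|$, then passing to the eigenbases of $A$ and $B$ does not increase the off-diagonal norm. One would like to drop the hypothesis and compare with the *best* rotation. Natural ways to try are a more exact fit, another divergence, more iterations, or several Kronecker terms.

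This work measures how many factors such a guarantee requires. Our contributions are:

- **A lower bound for every choice of weights.** We construct Fisher matrices that are almost diagonal in some Kronecker basis, although no $k$ left factors reveal such a basis. The bound covers rules based on the exact nearest Kronecker product, which is the target of DyKAF (Sections 4.1 and 4.2).
- **An extension to two-sided adaptive methods.** The bound persists for randomized methods that request $k$ factors on each side and process them arbitrarily (Section 4.3).
- **A matching number of factors.** On an $n\times n$ layer, ratio $\alpha$ takes $\Theta(\log n/\log\alpha)$ factors, for every $\alpha$ between an absolute constant and $n$ (Theorem 1). The upper bound counts factors and makes no claim about running time (Section 5).

## 2 Notation and Background

We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathrm{off}(A)=A-\mathrm{diag}(A)$. Vectorization is row-major. The empirical Fisher matrix of gradients $G_t\in\mathbb R^{m\times n}$ is
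$$F=\sum_t \mathrm{vec}(G_t)\mathrm{vec}(G_t)^\top=\sum_{j,l=1}^n F_{jl}\otimes e_je_l^\top,\qquad F_{jl}\in\mathbb R^{m\times m}.$$
Every positive semidefinite $mn\times mn$ matrix has this form.

**Definition 1.** For $U\in O(m)$ and $V\in O(n)$, let
$$\mathrm{err}_F(U,V)=\big\|\mathrm{off}\big((U\otimes V)^\top F(U\otimes V)\big)\big\|,\qquad \mathrm{opt}(F)=\min_{U,V}\mathrm{err}_F(U,V).$$

**Definition 2.** The *left factor* with weight $B\in\mathbb R^{n\times n}$ and the *right factor* with weight $C\in\mathbb R^{m\times m}$ are
$$L_F(B)=\sum_tG_tBG_t^\top=\sum_{j,l}B_{jl}F_{jl},\qquad R_F(C)=\sum_tG_t^\top CG_t=\big(\langle F_{jl},C\rangle\big)_{j,l}.$$

These are the matrix–vector products with the rearrangement of $F$ (Van Loan and Pitsianis, 1993) and with its transpose.

The error splits between the two sides. Put
$$J_L(U)^2=\sum_{j,l}\|\mathrm{off}(U^\top F_{jl}U)\|^2.$$
For every $V$, this is the squared norm of the entries $((i,j),(i',l))$ of the rotated matrix with $i\ne i'$. Define $J_R(V)$ in the same way from the entries with $j\ne l$. Then
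$$\max\{J_L(U),J_R(V)\}\le\mathrm{err}_F(U,V)\le\sqrt{J_L(U)^2+J_R(V)^2}.\tag{1}$$

## 3 SOAP and DyKAF from the Viewpoint of Factor Queries

SOAP diagonalizes $L_F(I)$ and $R_F(I)$. A nearest Kronecker product $L\otimes R$ satisfies $L\propto L_F(R)$ and $R\propto R_F(L)$, and DyKAF accumulates these two expressions one gradient at a time. Power and Lanczos iterations for the nearest Kronecker product request one new factor per side at each step.

Suppose that a rule for choosing $(U,V)$ commutes with rotations of the layer. Any Kronecker basis can be made the coordinate basis. For such a rule, the bound $\mathrm{err}_F\le\alpha\|\mathrm{off}(F)\|$ for all $F$ is therefore equivalent to $\mathrm{err}_F\le\alpha\,\mathrm{opt}(F)$ for all $F$. Removing the hypothesis from Proposition 5 of Yudin et al. (2025) thus leads to the following quantity.

**Definition 3.** A *$k$-factor method* requests at most $k$ left and $k$ right factors of $F$ and then outputs $(U,V)$. Its weights and its output may be arbitrary measurable functions of earlier answers and of private randomness. Let $\rho_k(m,n)$ be the infimum of all $\alpha\ge1$ for which some $k$-factor method satisfies
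$$\Pr\{\mathrm{err}_F(U,V)\le\alpha\,\mathrm{opt}(F)\}\ge 3/4\quad\text{for every }F\succeq0.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $m\ge n\ge2k$,*
$$c\,m^{1/(5k)}\le\rho_k(m,n)\le21\,(8m^2)^{1/k}.$$
*In the same range, $\rho_k(m,n)\ge c_k\,m^{1/(2k+2)}/\sqrt{\ln m}$, where $c_k>0$ depends only on $k$.*

*Consequently, there is an absolute constant $\alpha_0$ such that, for $\alpha_0\le\alpha\le n$, the least $k$ with $\rho_k(n,n)\le\alpha$ is $\Theta(\log n/\log\alpha)$.*

*Proof.* See Appendix F, which combines Propositions 4 and 5 below. ∎

## 4 Fisher Matrices with a Hidden Eigenbasis

### 4.1 Construction

We need a nearly commuting family of matrices in which any $k$ linear combinations have a large common symmetry group. The remaining members of the family must break this symmetry.

Throughout Section 4 and Appendices A–D, fix integers $N>k\ge1$ and $\lambda\ge8$, and put
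$$h=N-k,\qquad \ell=\lambda(N+1),\qquad d=\binom{\ell+N}{N}\le\Big(\frac{\mathrm e(\ell+N)}N\Big)^N\le(5\lambda)^N.\tag{2}$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Let $\mathcal P\subset L^2(\gamma)$ be the $d$-dimensional space of polynomials of degree at most $\ell$. The normalized Hermite polynomials $H_\nu$ with $|\nu|\le\ell$ form an orthonormal basis of $\mathcal P$, and
$$x_iH_\nu=\sqrt{\nu_i+1}\,H_{\nu+e_i}+\sqrt{\nu_i}\,H_{\nu-e_i}.\tag{3}$$

Let $X_i$ be the symmetric matrix, in this basis, of multiplication by $x_i$ followed by orthogonal projection onto $\mathcal P$. Write $X_\theta=\sum_i\theta_iX_i$.

The indices $\nu$ correspond to compositions of $\ell$ into $N+1$ nonnegative parts, so the average of $\nu_i$ is $\lambda$. Hence
$$\operatorname{tr}X_i=0,\qquad \|X_i\|^2=2\sum_{|\nu|\le\ell}\nu_i=2\lambda d,\qquad\|X_i\|_2\le2\sqrt\ell.\tag{4}$$

Both $\gamma$ and $\mathcal P$ are rotation invariant. For any orthonormal basis $\theta^1,\dots,\theta^N$ of $\mathbb R^N$, the operators $X_{\theta^1},\dots,X_{\theta^N}$ therefore have the matrices $X_1,\dots,X_N$ in the Hermite basis of the rotated coordinates.

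Let $m\ge d$ and $n\ge N$. We extend the $X_i$ to size $m$ by zeros, and we extend elements of $O(d)$ by the identity. For $U\in O(m)$, put
$$\mathcal J(U)=\sum_{i=1}^N\|\mathrm{off}(U^\top X_iU)\|^2.$$
The total energy of the family is $2N\lambda d$. For large $\lambda$, almost all of it can be moved onto the diagonal.

**Proposition 1.** *There is $U\in O(m)$ with $\mathcal J(U)\le4Nd\ln\lambda$.*

*Proof.* See Appendix A. ∎

On the other hand, $X_1,\dots,X_k$ preserve the Hermite degrees in the other $h$ variables. We may attach an independent sign to each list of these degrees without changing $X_1,\dots,X_k$. Doing so spoils any proposed basis.

**Proposition 2.** *Let $\mathcal E\subset\mathbb R^N$ be a subspace of dimension at most $k$. There is a random symmetric matrix $S\in O(d)$ that commutes with $X_\theta$ for all $\theta\in\mathcal E$ and satisfies, for every fixed $U\in O(m)$,*
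$$\mathbb E\,\mathcal J(SU)\ge\frac{h\lambda d}2,\qquad\Pr\Big\{\mathcal J(SU)<\frac{h\lambda d}4\Big\}\le h\exp\Big(-\frac{\lambda^h}{1800}\Big).$$

*Proof.* See Appendix B. ∎

### 4.2 Left Factors and Exact Kronecker Fits

For $W\in O(d)$ and $\tau\ge2\sqrt\ell$, define
$$F_W=\tau I_{mn}+\sum_{i=1}^NWX_iW^\top\otimes e_ie_i^\top.\tag{5}$$
This matrix is positive semidefinite by (4). Different values of $W$ differ only by a rotation of the left side of the layer.

**Proposition 3.** *For every $W$, we have $\mathrm{opt}(F_W)^2\le4Nd\ln\lambda$. Now let $W$ be Haar distributed. Consider any method that knows everything in (5) except $W$, adaptively requests at most $k$ left factors, and outputs $(U,V)$. Then*
$$\mathbb E\,\mathrm{err}_{F_W}(U,V)^2\ge\frac{h\lambda d}2,\qquad\Pr\Big\{\mathrm{err}_{F_W}(U,V)^2<\frac{h\lambda d}4\Big\}\le h\exp\Big(-\frac{\lambda^h}{1800}\Big).$$

*Proof.* See Appendix C. ∎

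The method knows every quantity that is invariant under left rotations, so the proposition covers exact fits. Let $\sum_{a\le k}L_a\otimes R_a$, with orthonormal $R_a$, be a best approximation of $F_I$ by $k$ Kronecker products. Then $\sum_aL_{F_W}(R_a)\otimes R_a$ is a best approximation of $F_W$. Its weights do not depend on $W$, so Proposition 3 applies to every rule that is given this approximation.

For a concrete case, take $k=1$, $n=N=2$, $m=d$ and $\tau=2\sqrt\ell$. Here
$$\|L_{F_W}(B)\|^2=\tau^2d(\operatorname{tr}B)^2+2\lambda d\sum_iB_{ii}^2.$$
Among unit-norm weights, only multiples of $I$ maximize this, so the nearest Kronecker product is unique. Also $\|F_W\|^2=28\lambda d$. Every rule based on that product satisfies
$$\mathbb E\,\mathrm{err}_{F_W}^2\ge\frac1{56}\|F_W\|^2,\qquad\text{while}\qquad\mathrm{opt}(F_W)^2\le\frac{2\ln\lambda}{7\lambda}\|F_W\|^2.$$
The rule leaves a fixed share of the Fisher matrix off the diagonal. The best rotation leaves a share that tends to zero as $\lambda\to\infty$.

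### 4.3 Factors on Both Sides

A right factor of $F_W$ contains only $N$ unknown numbers, but these are exact real numbers. To limit what they reveal, we add Gaussian noise at the scale of the bound in Proposition 1.

**Proposition 4.** *If $m\ge d$, $n\ge N$ and $\lambda^h\ge7200N^3\ln\lambda$, then*
$$\rho_k(m,n)\ge\frac1{12}\sqrt{\frac{h\lambda}{N\ln\lambda}}.$$
*For any $\delta>0$, the bound still holds if the method only has to succeed on matrices $F$ within distance $\delta\|F\|$ of a Kronecker product.*

*Proof.* See Appendix D. ∎

## 5 Random Kronecker Factors

The upper bound needs no adaptivity. Algorithm 1 fixes its weights in advance and accumulates the factors in one pass, keeping $O(k(m^2+n^2))$ numbers.

> **Algorithm 1.** Eigenbasis from $k$ random factors.
>
> 1. Draw $B_1,\dots,B_k\in\mathbb R^{n\times n}$ and $C_1,\dots,C_k\in\mathbb R^{m\times m}$ with independent standard Gaussian entries.
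> 2. Accumulate $L_a=\sum_tG_tB_aG_t^\top$ and $R_a=\sum_tG_t^\top C_aG_t$.
> 3. Return orthogonal $U$ and $V$ minimizing $\sum_a\|\mathrm{off}(U^\top L_aU)\|^2$ and $\sum_a\|\mathrm{off}(V^\top R_aV)\|^2$.

**Proposition 5.** *Let $m\ge n$ and $k\ge1$. For every fixed $F$, with probability at least $3/4$, Algorithm 1 gives*
$$\mathrm{err}_F(U,V)\le21\,(8m^2)^{1/k}\,\mathrm{opt}(F).$$

*Proof.* See Appendix E. ∎

No eigenvalue gap or small-noise assumption is needed. Step 3 is a nonconvex problem, and we do not bound its cost.

## 6 Related Work

Van Loan and Pitsianis (1993) reduced the nearest Kronecker product problem to a singular value problem. Morwani et al. (2024) interpreted the Shampoo factors as one power iteration for it. Yudin et al. (2025) track its solution with a low-rank integrator. Liu et al. (2026) study Bregman fits whose stationary points satisfy $L=L_F(R^{q-1})/\operatorname{tr}R^q$. If $(L,R)$ is such a point for $F_I$, then $(WLW^\top,R)$ is one for $F_W$, and Proposition 3 applies to it with $k=1$.

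By (1), choosing one side of the rotation is a joint diagonalization problem. He and Kressner (2024) analyze the eigenbasis of one Gaussian combination of $N$ symmetric $m\times m$ matrices. They obtain ratio $O(Nm^{3.5})$ with constant probability. Kuleshov et al. (2015) factor a tensor by jointly diagonalizing logarithmically many random projections, with a small-noise analysis. Algorithm 1 follows their idea, and its proof follows the dimension reduction argument for $k$-means of Cohen et al. (2015). The main new part here is the lower bound. We know of no earlier bound of this kind for several linear combinations with arbitrary post-processing.

Truncated multiplication operators and their commutativity are classical in the theory of cubature (Xu, 1994; Degani et al., 2005). Appendix A uses the sequential sampler for determinantal processes of Hough et al. (2006). The Gaussian conditioning in Appendix D is a standard device in matrix–vector query bounds (Simchowitz et al., 2018).

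## 7 Conclusion

In the factor query model on an $n\times n$ layer, a sufficiently large constant ratio to the best Kronecker rotation takes $\Theta(\log n)$ factors. With a fixed number of factors, the worst-case loss is polynomial in $n$ for every choice of weights.

The bounds are worst-case statements with large constants, and they do not predict training loss. They cover the exact target of DyKAF, but not its finite-sample recursion, whose weights change between gradients. For fixed $k$, they place the exponent between $1/(2k+2)$ and $2/k$ without determining it.

# Supplementary Materials

## A Proof of Proposition 1

It suffices to treat $m=d$. We first find a continuous family of approximate common eigenvectors and then extract an orthonormal basis from it.

**The continuous family.** Let $\psi(x)=(H_\nu(x))_{|\nu|\le\ell}$, so that $\int\psi\psi^\top d\gamma=I$. By (3), coordinate $\nu$ of $(x_iI-X_i)\psi(x)$ vanishes if $|\nu|<\ell$. It equals $\sqrt{\nu_i+1}\,H_{\nu+e_i}(x)$ if $|\nu|=\ell$. Therefore
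$$\sum_i\int\|(X_i-x_iI)\psi\|^2d\gamma=(\ell+N)\binom{\ell+N-1}{N-1}=Nd.\tag{6}$$

**The sampling process.** We maintain a subspace of dimension $j$, starting from $j=d$. At each stage, $X_i$ denotes the compression to this subspace and $\psi$ denotes the projection onto it. Thus $\int\psi\psi^\top d\gamma$ is always the identity on the current subspace. Put
$$\Phi_j=\sum_i\int\min_{y\in\mathbb R}\|(X_i-yI)\psi(x)\|^2d\gamma(x),\qquad M_j=\sum_i\|X_i\|^2.$$
By (6) and (4), $\Phi_d\le Nd$ and $M_d=2N\lambda d$.

Draw $x$ with density $\|\psi(x)\|^2/j$ relative to $\gamma$. Add $q=\psi(x)/\|\psi(x)\|$ to the basis, and pass to the range of $P=I-qq^\top$.

**One step.** Condition on the past and fix one matrix $X=X_i$. Let $y(x)=\psi^\top X\psi/\|\psi\|^2$, with $y=0$ where $\psi=0$. Define
$$T=\int y\,\psi\psi^\top d\gamma,\qquad a=\|X\|^2,\qquad b=\int y^2\|\psi\|^2d\gamma=\langle X,T\rangle.$$
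The contribution of $X$ to $\Phi_j$ is $a-b\ge0$. Since $\mathbb E\,qq^\top=I/j$ and $\mathbb E\,(q^\top Xq)qq^\top=T/j$,
$$\mathbb E\,PXP=X-\frac{2X-T}j.$$
Taking inner products with $X$ and with $T$ gives
$$\mathbb E\|PXP\|^2=a-\frac{2a-b}j\le\Big(1-\frac1j\Big)a,\qquad\mathbb E\langle PXP,T\rangle=b-\frac{2b-\|T\|^2}j.\tag{7}$$

We bound the contribution of $X$ to $\Phi_{j-1}$ by reusing the function $y$:
$$\int\|(PXP-yI)P\psi\|^2d\gamma=\|PXP\|^2-2\langle PXP,T\rangle+\int y^2\|P\psi\|^2d\gamma.$$
The last term has expectation $b-b/j$. By (7), the whole expression has expectation
$$a-b-\frac2j\big(a-2b+\|T\|^2\big)=a-b-\frac2j\|X-T\|^2\le a-b.$$
Summing over $i$ and iterating, we obtain
$$\mathbb E\,\Phi_j\le Nd,\qquad \mathbb E\,M_j\le\frac jd\,M_d.$$

**The total error.** The entries between $q$ and all later basis vectors contribute $2\sum_i\|PX_iq\|^2$ to $\mathcal J$. The conditional mean of this contribution is $2\Phi_j/j$.

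Stop at dimension $r=\lceil d/\lambda\rceil\le2d/\lambda$ and complete the basis arbitrarily. The remaining block contributes at most $M_r$. Hence
$$\mathbb E\,\mathcal J\le2Nd\sum_{j=r+1}^d\frac1j+\frac rd\,2N\lambda d\le2Nd\ln\lambda+4Nd\le4Nd\ln\lambda,$$
where we used $\ln\lambda\ge2$. Some outcome satisfies this bound. ∎

## B Proof of Proposition 2

The sum defining $\mathcal J$ is unchanged if $e_1,\dots,e_N$ are replaced by another orthonormal basis of $\mathbb R^N$. By rotation invariance, we may therefore assume $\mathcal E\subset\mathrm{span}(e_1,\dots,e_k)$.

For $\sigma=(\sigma_{k+1},\dots,\sigma_N)$, let $P_\sigma$ project onto the span of those $H_\nu\in\mathcal P$ whose last $h$ indices equal $\sigma$. Take independent uniform signs $\epsilon_\sigma$ and set
$$S=\sum_{|\sigma|\le\ell}\epsilon_\sigma P_\sigma.$$
By (3), $S$ commutes with $X_1,\dots,X_k$.

Fix $i>k$. For $|\sigma|<\ell$, put $T_\sigma=P_{\sigma+e_i}X_iP_\sigma$ and $Y_\sigma=T_\sigma+T_\sigma^\top$. Then
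$$SX_iS=\sum_{|\sigma|<\ell}\xi_\sigma Y_\sigma,\qquad\xi_\sigma=\epsilon_\sigma\epsilon_{\sigma+e_i}.$$
The edges $\{\sigma,\sigma+e_i\}$ form disjoint paths, so the $\xi_\sigma$ are independent uniform signs. Define
$$f(\xi)=\Big\|\mathrm{diag}\Big(U^\top\Big(\sum_\sigma\xi_\sigma Y_\sigma\Big)U\Big)\Big\|.$$
The $i$-th term of $\mathcal J(SU)$ equals $\|X_i\|^2-f(\xi)^2$.

**The mean.** Let $u$ be a column of $U$. Put $p_\sigma=\|P_\sigma u\|^2$, and let $p_\sigma=0$ for indices out of range. Then $\sum_\sigma p_\sigma\le1$ and $\|T_\sigma\|_2^2\le\sigma_i+1$, so
$$\mathbb E\,(u^\top SX_iSu)^2=4\sum_\sigma(u^\top T_\sigma u)^2\le4\sum_\sigma(\sigma_i+1)\,p_\sigma p_{\sigma+e_i}.$$
Apply the inequality $6xy\le x(x+2y)+y(y+2x)$ to each edge. Both edges at $\sigma$ have weight at most $\sigma_i+1$. Collecting terms by vertex, we bound the right side by
$$\frac43\sum_\sigma(\sigma_i+1)\,p_\sigma\,(p_{\sigma-e_i}+p_\sigma+p_{\sigma+e_i})\le\frac43\sum_\sigma(\sigma_i+1)\,p_\sigma.$$
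Summing $p_\sigma$ over the columns of $U$ gives $\operatorname{rank}P_\sigma$. Since $\lambda\ge8$,
$$\mathbb Ef^2\le\frac43\sum_{|\nu|\le\ell}(\nu_i+1)=\frac43(\lambda+1)d\le\frac34\|X_i\|^2.\tag{8}$$
Each of the $h$ indices $i>k$ thus contributes at least $\lambda d/2$ to $\mathbb E\,\mathcal J(SU)$.

**The tail.** We use Theorem 6.10 of Boucheron et al. (2013), rescaled to $[-1,1]$. It states that a convex $\Lambda$-Lipschitz function $f$ of independent variables in $[-1,1]$ satisfies
$$\Pr\{f>\mathbb Ef+t\}\le\exp\big(-t^2/(8\Lambda^2)\big).$$
Our $f$ is convex. The $Y_\sigma$ are pairwise orthogonal, so we may take $\Lambda=\max_\sigma\|Y_\sigma\|$.

For $0\le j\le\sigma_i$, we have $\operatorname{rank}P_{\sigma+e_i}\le\binom{\ell-j+k}k$. Hence
$$\|Y_\sigma\|^2=2(\sigma_i+1)\operatorname{rank}P_{\sigma+e_i}\le2\sum_{j=0}^{\ell}\binom{\ell-j+k}k=2\binom{\ell+k+1}{k+1}.$$
Moreover,
$$d=\binom{\ell+k+1}{k+1}\prod_{j=k+2}^N\frac{\ell+j}j\ge\binom{\ell+k+1}{k+1}\lambda^{h-1}.$$
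It follows that $\Lambda^2\le\lambda^{-h}\|X_i\|^2$.

Take $t=\|X_i\|/15$, and note that $(\sqrt3/2+1/15)^2<7/8$. By (8), the $i$-th term of $\mathcal J(SU)$ is at least $\|X_i\|^2/8=\lambda d/4$, except with probability at most $\exp(-\lambda^h/1800)$. A union bound over $i>k$ completes the proof. ∎

## C Proof of Proposition 3

By (1) and (5),
$$\mathrm{err}_{F_W}(U,V)^2\ge\mathrm{err}_{F_W}(U,I)^2=\mathcal J(W^\top U).\tag{9}$$
The bound on $\mathrm{opt}(F_W)$ now follows from Proposition 1.

Fix the private randomness of the method. A left factor has the form
$$L_{F_W}(B)=\tau\operatorname{tr}(B)I+WX_\theta W^\top,\qquad\theta=(B_{11},\dots,B_{NN}).$$
We may thus assume that the method adaptively chooses $\theta^1,\dots,\theta^k$ and observes the matrices $WX_{\theta^j}W^\top$. Let $\Gamma_j$ be the closed subgroup of $O(d)$ that commutes with $X_{\theta^1},\dots,X_{\theta^j}$, and let $\Gamma_0=O(d)$.

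We claim that, given the first $j$ answers, $W$ is uniform on a coset $W_j\Gamma_j$. This holds for $j=0$. Suppose it holds for $j$, and write $W=W_jg$ with $g$ Haar distributed on $\Gamma_j$. The next query is fixed by the past. The fibers of the map $g\mapsto gX_{\theta^{j+1}}g^\top$ on $\Gamma_j$ are exactly the left cosets of $\Gamma_{j+1}$. A Haar element conditioned on its coset is uniform on that coset, which proves the claim for $j+1$.

Now condition on all the answers. This fixes $U$ and $\mathcal E=\mathrm{span}(\theta^1,\dots,\theta^k)$. Draw $S$ from Proposition 2, conditionally independently of $W$. Since $S\in\Gamma_k$, the matrices $W$ and $WS$ have the same conditional law. Hence so do $\mathcal J(W^\top U)$ and $\mathcal J(SW^\top U)$.

Apply Proposition 2 to each fixed value of $W^\top U$, average, and use (9). ∎

## D Proof of Proposition 4

**The input.** Let $W$ be Haar distributed. Let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors in the space $\mathrm{Sym}_d$ of symmetric matrices, equipped with the Frobenius inner product. Extend them by zeros to size $m$. Put $\eta=d^{-1/2}$, $\varepsilon^2=4Nd\ln\lambda$ and
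$$F=F_W+\eta\sum_{i=1}^NZ_i\otimes e_ie_i^\top,\qquad\tau\ge2\sqrt\ell+\varepsilon.$$

We have $\mathbb E\|F-F_W\|^2=N(d+1)/2\le\varepsilon^2/8$. The event $\Omega=\{\|F-F_W\|\le\varepsilon\}$ therefore has probability at least $7/8$. On $\Omega$, we have $F\succeq0$ and $\mathrm{opt}(F)\le2\varepsilon$. If $\tau$ is large enough, then also $\|F-\tau I_m\otimes I_n\|\le\delta\|F\|$ on $\Omega$.

Suppose that a $k$-factor method attains a ratio $\alpha$ with
$$1\le\alpha<\frac1{12}\sqrt{\frac{h\lambda}{N\ln\lambda}}.$$
Extend it arbitrarily to answer sequences on which it is undefined. If $\Omega$ holds and the method succeeds, then (9) gives
$$\sqrt{\mathcal J(W^\top U)}\le\mathrm{err}_F(U,V)+\varepsilon\le3\alpha\varepsilon<\sqrt{h\lambda d/4}.$$
The event $\mathcal G=\{\mathcal J(W^\top U)<h\lambda d/4\}$ thus has probability at least $21/32$. We show that its probability is at most $1/8$.

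**Simulating the answers.** Define linear maps from $\mathbb R^N$ to $\mathrm{Sym}_d$ by
$$\mathcal X\theta=WX_\theta W^\top,\qquad\mathcal Z\theta=\sum_i\theta_iZ_i,\qquad\mathcal A=\mathcal X+\eta\mathcal Z.$$
Up to known terms, a left factor is a product $\mathcal A\theta$. A right factor is a product $\mathcal A^\top C$, where $C$ is the symmetric part of the leading $d\times d$ block of the weight.

Fix $W$. Let $P$ and $P'$ project onto the spans of the earlier vectors $\theta$ and the earlier matrices $C$, respectively. The history determines $\mathcal AP$ and $P'\mathcal A$. Each answer reveals the orthogonal projection of the Gaussian vector $\mathcal Z$ onto a subspace fixed by the past. By induction, $(I-P')\mathcal Z(I-P)$ is conditionally a standard Gaussian on the unrevealed subspace.

Write $\theta^\perp=(I-P)\theta$ and $C^\perp=(I-P')C$. The unknown part of the next answer has the conditional law of
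$$(I-P')\big(\mathcal X\theta^\perp+\eta\|\theta^\perp\|\zeta\big)\quad\text{for a left query},$$
$$\|C^\perp\|\,(I-P)\,v\quad\text{for a right query}.$$
Here $\zeta$ is a fresh standard Gaussian, and
$$v\sim\mathcal N(\mu,\eta^2I_N),\qquad\mu=\mathcal X^\top C^\perp/\|C^\perp\|.$$
If $C^\perp=0$, the answer is already known.

The method can therefore be simulated from at most $k$ left factors of the noiseless matrix $F_W$ and at most $k$ vectors $v$. By (4) and rotation invariance, $\|\mathcal X\theta\|^2=2\lambda d\|\theta\|^2$. Hence $\|\mu\|^2\le2\lambda d$ at every step.

**Removing the right factors.** Run the same simulation, but draw each $v$ independently from $\mathcal N(0,s^2I_N)$, where $s^2=\eta^2+\lambda d$. The resulting method uses only left factors of $F_W$. Apply Proposition 3 with output $(U,I)$. In this modified experiment, $\mathcal G$ has probability at most $h\exp(-\lambda^h/1800)$.

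By the Cauchy–Schwarz inequality,
$$\frac{\|v\|^2}{s^2}\le\frac{\|v-\mu\|^2}{\eta^2}+\frac{\|\mu\|^2}{\lambda d}.$$
The true conditional density of each $v$ is therefore at most $K$ times the substituted density, where
$$K=\mathrm e\,(s/\eta)^N=\mathrm e\,(1+\lambda d^2)^{N/2}.$$
We have $1+\lambda d^2\le d^3$, and (2) gives $\ln d\le2N\ln\lambda$. Hence $\ln K\le4N^2\ln\lambda$.

All other random choices have the same conditional laws in the two experiments. Multiplying the density ratios and using $\lambda^h\ge7200N^3\ln\lambda$, we obtain in the true experiment
$$\Pr(\mathcal G)\le K^kh\exp(-\lambda^h/1800)\le h\exp\big(4(k-N)N^2\ln\lambda\big)=h\lambda^{-4hN^2}\le\frac18.$$
This is a contradiction. ∎

## E Proof of Proposition 5

Let $(U_*,V_*)$ attain $\mathrm{opt}(F)$. We analyze the left side in coordinates where $U_*=I$. Write $F_{jl}=D_{jl}+E_{jl}$ with $D_{jl}=\mathrm{diag}(F_{jl})$. By (1),
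$$\varepsilon^2:=\sum_{j,l}\|E_{jl}\|^2\le\mathrm{opt}(F)^2.$$
Put $\widehat J(U)^2=k^{-1}\sum_a\|\mathrm{off}(U^\top L_aU)\|^2$. Let $J_D$ and $\widehat J_D$ be the quantities $J_L$ and $\widehat J$ with each $F_{jl}$ replaced by $D_{jl}$. The triangle inequality gives, for every $U$,
$$J_L(U)\le J_D(U)+\varepsilon,\qquad\widehat J_D(U)\le\widehat J(U)+\widehat J(I).\tag{10}$$

For a diagonal matrix $D$, the variance formula applied to each column of $U$ yields
$$\|\mathrm{off}(U^\top DU)\|^2=\sum_{i<i'}w_{ii'}(U)\,(D_{ii}-D_{i'i'})^2,\qquad w_{ii'}(U)=\sum_pU_{ip}^2U_{i'p}^2\ge0.$$
Define $\mu_i\in\mathbb R^{n\times n}$ by $(\mu_i)_{jl}=(F_{jl})_{ii}$. Then
$$J_D(U)^2=\sum_{i<i'}w_{ii'}(U)\|\mu_i-\mu_{i'}\|^2,\qquad\widehat J_D(U)^2=\sum_{i<i'}w_{ii'}(U)\,\frac1k\sum_a\langle B_a,\mu_i-\mu_{i'}\rangle^2.$$

Let $\kappa=\sqrt{\mathrm e}\,(8m^2)^{1/k}$. The Chernoff bound gives $\Pr\{\chi_k^2\le kx\}\le(\mathrm ex)^{k/2}$ for $0<x<1$. Each pair therefore satisfies
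$$\frac1k\sum_a\langle B_a,\mu_i-\mu_{i'}\rangle^2\ge\kappa^{-2}\|\mu_i-\mu_{i'}\|^2,$$
except with probability at most $1/(8m^2)$. By a union bound, with probability at least $15/16$, we have $J_D(U)\le\kappa\widehat J_D(U)$ for all $U$ simultaneously.

Also $\mathbb E\,\widehat J(I)^2=\varepsilon^2$, so $\widehat J(I)\le4\varepsilon$ with probability at least $15/16$. The output satisfies $\widehat J(U)\le\widehat J(I)$. When both events hold, (10) gives
$$J_L(U)\le(8\kappa+1)\,\mathrm{opt}(F).$$

The same argument applies on the right side, because $n\le m$. All four events hold with probability at least $3/4$. By (1),
$$\mathrm{err}_F(U,V)\le\sqrt2\,(8\kappa+1)\,\mathrm{opt}(F)\le21\,(8m^2)^{1/k}\,\mathrm{opt}(F).\qquad∎$$

## F Proof of Theorem 1

The upper bound is Proposition 5.

**The uniform lower bound.** Take $N=2k$ and $\lambda=\lfloor m^{1/N}/5\rfloor$. If $\lambda<10^6$, then $m^{1/(5k)}$ is bounded by an absolute constant, and $\rho_k\ge1$ suffices.

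Otherwise, (2) gives $d\le m$. We also have $\lambda^{k-1}\ge k^3$ and $\lambda\ge57600\ln\lambda$, so $\lambda^k\ge7200N^3\ln\lambda$. Proposition 4 gives
$$\rho_k(m,n)\ge\frac1{12}\sqrt{\frac\lambda{2\ln\lambda}}\ge c'\lambda^{2/5}\ge c\,m^{1/(5k)}$$
for absolute constants $c,c'>0$.

**Fixed $k$.** Take $N=k+1$ and again $\lambda=\lfloor m^{1/N}/5\rfloor$. The condition $\lambda\ge7200N^3\ln\lambda$ holds once $m$ exceeds a threshold that depends only on $k$. Proposition 4 then gives
$$\rho_k(m,n)\ge c_k\,m^{1/(2k+2)}/\sqrt{\ln m}.$$
Decreasing $c_k$ covers the smaller values of $m$.

**The number of factors.** We may assume $c\le1$. Let $\alpha_0=\max\{441,1/c\}$ and $\alpha_0\le\alpha\le n$. By the upper bound, it suffices to take
$$k=\Big\lceil\frac{\ln(8n^2)}{\ln(\alpha/21)}\Big\rceil=O\Big(\frac{\log n}{\log\alpha}\Big).$$

Conversely, suppose $\rho_k(n,n)\le\alpha$. Either $k>n/2$, or the lower bound applies and gives $n^{1/(5k)}\le\alpha/c\le\alpha^2$. In both cases, $k\ge\ln n/(10\ln\alpha)$. ∎
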